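# A Likelihood Ratio for Deterministic Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the expected performance of a discrete event system depends on a vector θ of deterministic service times. Events are either Markovian or mark the end of an uninterrupted deterministic delay, and the regenerative cycles are assumed to have locally uniform exponential moments. We construct a change of variables that moves θ while preserving the order of events, and compute its likelihood ratio in closed form. The associated score function gives an unbiased single-run gradient estimator for cycle expectations, with finite moments of all orders, whenever θ is not approximated exponentially fast by integer relations k·θ = 0. This condition holds almost everywhere, and it is exactly the condition under which every system in the class is differentiable at θ. The estimator therefore applies to a two-station line whose loss probability jumps on a dense set. We also determine how far a run of N cycles can be extrapolated at the canonical rate. For almost every θ in dimension d ≥ 2, the worst-case radius is (log N)^{−d+o(1)} in the sense made precise below.

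**Keywords:** Score function, likelihood ratio, deterministic service times, what-if analysis, small divisors.

## 1. Introduction

Let

$$\ell(v,\theta)=E_{v,\theta}[L] \tag{1}$$

be the expected cost of one regenerative cycle of a queueing network. The parameter $v$ governs the random inputs, and $\theta=(\theta_1,\dots,\theta_d)$ lists the deterministic service times. Steady-state measures are ratios of two such expectations.

Networks of this kind motivate the work of Dussault, Labrecque, L'Ecuyer and Rubinstein [7], who treat the two parameters very differently. A likelihood ratio (LR) gives them the whole function $\ell(\cdot,\theta)$ from one run. No LR is available for $\theta$, since event times under different service times have mutually singular laws. They therefore simulate each $\theta$ separately, differentiate by infinitesimal perturbation analysis (IPA) or finite differences, and assume in their convergence proof that $\ell$ is twice continuously differentiable. We ask how much of this asymmetry is real:

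(i) Is there an LR for $\theta$ after a change of variables, computable from the observed cycle alone?

(ii) At which $\theta$ is $\ell$ differentiable, and does the corresponding score function (SF) estimate its gradient there?

(iii) For which other values of $\theta$ does one run solve the "what-if" problem?

To see what can go wrong, let an $M/D/1$ queue feed a deterministic server with one waiting place. We show in Section 5 that the loss probability jumps at every rational value of $\theta_2/\theta_1>1$. The smoothness assumption of [7] thus fails on every open subset of that region. Nevertheless, the loss probability has Taylor expansions of all orders at almost every $\theta$, and one run estimates its gradient there at rate $N^{-1/2}$.

The answers depend on a single arithmetic quantity. Write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm, and put

$$\delta_n(\theta)=\min\left\{\frac{|k\cdot\theta|}{|k|}:\ k\in\mathbb Z^d,\ 0<|k|\le n\right\}. \tag{2}$$

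This is the distance from $\theta$ to the nearest *resonance* $k\cdot\theta=0$ of order at most $n$. For the systems of Section 2.1, under an exponential moment assumption, we prove the following.

- Each sequence of events without accidental ties has an explicit LR between any two values of $\theta$ at which it can occur (Proposition 1).
- If $\log(1/\delta_n(\theta))=o(n)$, then $\ell$ has expansions of all orders at $\theta$. Their coefficients have unbiased single-run estimators with all moments finite (Proposition 2).
- At every other $\theta$, some system in the class is not differentiable (Proposition 3).
- The worst-case range of a run of $N$ cycles is of order $\delta_n(\theta)$, with $n$ of order $\log N$ (Proposition 4).

Shapiro and Wardi [16] showed that deterministic components can make a steady-state function nondifferentiable on a dense set. Among the existing gradient estimators, IPA [10] essentially requires a continuous sample performance. Smoothed perturbation analysis [9] handles changes in the order of events, but in general needs the cost of additional sample paths. The estimator of [5] smooths the event selection and accepts a bias. Numerical sensitivity analysis of deterministic delays is available when at most one delay runs at a time [6].

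The closest methods are the "push-out" technique [14] and its descendants, the generalized LR method [12] and the Leibniz-rule estimators [8, 13]. They need a suitable change of variables, or else leave boundary terms to be estimated. In a network, a cycle has more order constraints than random inputs, and both numbers are unbounded. Our contribution is a push-out without boundary terms for the whole class, together with the exact set of parameters at which it can be differentiated for every system. The use of a velocity field matched to moving discontinuities also appears in computer graphics [2]. Describing an event sequence by a polytope is standard in the analysis of timed models [11], and the role of the small divisors $k\cdot\theta$ is modelled on that in the theory of circle maps [1].

Section 2 constructs the LR. Section 3 treats differentiation and Section 4 the "what-if" problem. Section 5 returns to the two-station line.

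## 2. A Change of Measure with Respect to θ

### 2.1. Histories and Gaps

The system has a countable state space and carries *timers*. A timer of type $j$ started at time $t$ rings at time $t+\theta_j$, where $\theta_j>0$. It cannot be paused or cancelled. In state $s$, *spontaneous* events also occur, at rate $q(s,v)\le\bar q<\infty$.

An *epoch* is an instant at which a spontaneous event occurs or some timers ring. At each epoch, the new state and a finite set of timers to start are drawn at random. Their law depends on $v$, on the old state and on which timers rang, but not on $\theta$ or on the clock readings. A cycle starts at $t_0=0$ in a fixed state with no timer running, and ends at the first return to that state.

This covers networks with Poisson or phase-type arrivals and nonpreemptive deterministic or phase-type services. Several classes, priorities, state-dependent routing, losses and blocking are all allowed.

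Let $t_1<\dots<t_M=T$ be the epochs of a cycle, and call $g_r=t_r-t_{r-1}$ its *gaps*. Its *history* $\sigma$ records the discrete outcomes: the successive states, and the epochs at which each timer starts and rings. We write $q_r$ for the rate in force during gap $r$. For a history with $m$ gaps, the cost is

$$L(\sigma,g)=\alpha(\sigma)+\sum_{r=1}^m c_r(\sigma)g_r,\qquad |\alpha(\sigma)|,\ |c_r(\sigma)|\le Km^\kappa, \tag{3}$$

with fixed constants $K$ and $\kappa$. Numbers of arrivals or losses, and total sojourn times, have this form when batch sizes are bounded. Products and exponentials of vectors are taken coordinatewise, and $E[F;\sigma]$ denotes the expectation of $F$ on the event that the history is $\sigma$.

Fix a history with $m$ gaps. Call epoch 0 and the spontaneous epochs *roots*. At each other epoch $r$, select by a fixed rule one of the timers that ring. If it has type $j(r)$ and started at epoch $r^-$, then

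$$g_{r^-+1}+\dots+g_r=\theta_{j(r)}.$$

We write these equations as $Ag=B\theta$. The columns of $A$ indexed by non-roots form a unit triangular matrix. Thus $A$ has full row rank, and the gaps that end at roots are free coordinates on

$$\Delta_\sigma(\theta)=\{g\in(0,\infty)^m: Ag=B\theta\}.$$

Let $\omega$ be Lebesgue measure in these coordinates. The ones in each row of $A$ are consecutive, so $A$ is totally unimodular [15].

The edges $r^-\to r$ form a forest on the epochs. If $o(r)$ is the root of $r$, and $k_r\in\mathbb N^d$ counts the types on the path from $o(r)$ to $r$, then

$$t_r=t_{o(r)}+k_r\cdot\theta. \tag{4}$$

Call $\sigma$ *regular* if every unselected timer, say of type $j$ from epoch $a$ to epoch $b$, satisfies $o(a)=o(b)$ and $k_b=k_a+e_j$. In a regular history, simultaneous rings remain simultaneous for every $\theta$.

**Lemma 1** *If $\sigma$ is regular, then for every $\theta$ and every measurable $F\ge0$,*

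$$E_{v,\theta}[F(g);\sigma]=\pi_v(\sigma)\int_{\Delta_\sigma(\theta)}F(g)\,e^{-q\cdot g}\,\omega(dg), \tag{5}$$

*where $\pi_v(\sigma)$ is the product of the transition probabilities and of the rates at the spontaneous epochs. If $\delta_{m+1}(\theta)>0$, every irregular history with $m$ gaps has probability zero.*

**Proof:** A gap that ends with a ring contributes the probability $e^{-q_rg_r}$. A gap that ends at a root contributes the density $q_re^{-q_rg_r}$. This gives (5) for any history, with the integral restricted to the set where the unselected timers also have the right lengths. For regular $\sigma$, (4) shows that this is no restriction.

Otherwise, consider an offending timer. If $o(a)\ne o(b)$, it imposes a nontrivial affine equation on the root times, which defines an $\omega$-null set. If $o(a)=o(b)$, it imposes $(k_a+e_j-k_b)\cdot\theta=0$. This vector is nonzero and has norm at most $m+1$, so the equation is impossible when $\delta_{m+1}(\theta)>0$. ∎

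### 2.2. The Likelihood Ratio

Define

$$\Gamma(g)=A\,\mathrm{diag}(g)\,A^{\mathsf T}.$$

This matrix is positive definite. Its entry for two selected timers is the length of time during which both run.

To change $\theta$, we assign a stretching factor to each selected timer, and multiply each gap by the factors of the timers that cover it. The factors are chosen to give every timer its new length.

**Proposition 1** *Let $\sigma$ be regular, with $\pi_v(\sigma)>0$, and suppose that $\Delta_\sigma(\theta)$ and $\Delta_\sigma(\theta')$ are nonempty. For each $g\in\Delta_\sigma(\theta)$ there is a unique $x$ in the row space of $A$ such that $g'=ge^x\in\Delta_\sigma(\theta')$. For every measurable $F\ge0$,*

$$E_{v',\theta'}[F(g);\sigma]=E_{v,\theta}[F(g')\,W;\sigma],$$

*where, with $q'$ denoting the rates under $v'$,*

$$W=\frac{\pi_{v'}(\sigma)}{\pi_v(\sigma)}\ \exp\Big(q\cdot g-q'\cdot g'+\sum_r x_r\Big)\ \frac{\det\Gamma(g)}{\det\Gamma(g')}. \tag{6}$$

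**Proof:** Existence and uniqueness are Birch's theorem for log-linear models [4]; we recall the argument. Choose $g^*\in\Delta_\sigma(\theta')$. The function $\sum_r(g_re^{x_r}-g^*_rx_r)$ is strictly convex and coercive. Its unique stationary point on the row space is characterized by $A(ge^x)=Ag^*$.

Exchanging $\theta$ and $\theta'$ shows that $g\mapsto g'$ is a bijection. It is a diffeomorphism by the implicit function theorem, because $\Gamma$ is invertible.

To find its Jacobian, list the non-root columns first. Then $A=A_1[\,I\ \ C\,]$ with $\det A_1=1$, and the columns of $Z=\binom{-C}{I}$ form a basis of $\ker A$. In the free coordinates $\xi$ we have $dg=Z\,d\xi$. The map preserves $Z^{\mathsf T}\log g$, whose derivative in $\xi$ is $Z^{\mathsf T}D^{-1}Z$, where $D=\mathrm{diag}(g)$. Split $D$ into blocks $D_1,D_2$ accordingly. Sylvester's determinant identity gives

$$\det(Z^{\mathsf T}D^{-1}Z)=\det(C^{\mathsf T}D_1^{-1}C+D_2^{-1})=\frac{\det(D_1+CD_2C^{\mathsf T})}{\det D}=\frac{\det\Gamma(g)}{\prod_rg_r}.$$

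The Jacobian is this quantity at $g$ divided by the same quantity at $g'$. It therefore equals $e^{\sum_r x_r}\det\Gamma(g)/\det\Gamma(g')$. Changing variables in (5) completes the proof. ∎

The dependence of (6) on $v'$ is the usual one. From now on we take $v'=v$ and drop $v$ from the notation. For $\theta'=\theta+h$, put

$$X(h)=L(\sigma,g')\,W. \tag{7}$$

Linearizing $A(ge^x)=B(\theta+h)$ gives $x=\varphi(h)+O(\|h\|^2)$, with $\varphi(h)=A^{\mathsf T}\Gamma^{-1}Bh$. Let $a_r$ be column $r$ of $A$, and put $p_r=g_r\,a_r^{\mathsf T}\Gamma^{-1}a_r$. The derivative of $\log\det\Gamma(g')$ in direction $h$ is $\sum_rp_r\varphi_r(h)$. The SF in that direction is therefore

$$S=\sum_r\varphi_r(h)\,(1-p_r-q_rg_r), \tag{8}$$

and

$$\psi:=\nabla X(0)=B^{\mathsf T}\Gamma^{-1}Aw,\qquad w_r=(1-p_r-q_rg_r)L+c_rg_r. \tag{9}$$

Computing $\psi$ takes $O(M^3)$ operations for fixed $d$, and uses only quantities seen during the cycle. One never has to know what the system would have done had two events been interchanged.

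**Example 1** Consider an $M/D/1$ cycle with $n$ customers and arrival rate $v$. Here $\Gamma=\theta I_n$, and each of the $2n-1$ busy gaps is multiplied by $\theta'/\theta$. Thus $W=(\theta'/\theta)^{n-1}e^{-vn(\theta'-\theta)}$, which is the classical push-out by a change of time scale.

**Example 2** Suppose that a spontaneous event starts timer 2 while timer 1 runs, and that timer 1 rings first. The three gaps involved satisfy $g_1+g_2=\theta_1$ and $g_2+g_3=\theta_2$. Hence $g_2$ ranges over $(0,\min(\theta_1,\theta_2))$. For $h=e_1$, a calculation gives

$$\sum_r\varphi_r(1-p_r)=\frac{\partial}{\partial g_2}\,\frac{g_2(\theta_2-g_2)}{\theta_1\theta_2-g_2^2}.$$

This integrates to 1 if $\theta_1<\theta_2$ and to 0 if $\theta_1>\theta_2$, which is the derivative of the length of the range. The integrand becomes large near the resonance $\theta_1=\theta_2$.

### 2.3. Which Histories Survive a Change of θ

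The next lemma is where the arithmetic of $\theta$ enters.

**Lemma 2** *Let $\sigma$ have $m$ gaps, let $g\in\Delta_\sigma(\theta)$, and suppose that $\delta_m(\theta)>0$. For every $h\in\mathbb R^d$ there is a vector $y$ such that*

$$Ay=Bh,\qquad |y_r|\le\frac{\|h\|}{\delta_m(\theta)}\,g_r\quad(1\le r\le m).$$

**Proof:** Put $\epsilon=\|h\|/\delta_m(\theta)$. We look for $y_r=u_r-u_{r-1}$, where $u_r=U_{o(r)}+k_r\cdot h$ and there is one unknown $U$ for each root. Every such $y$ satisfies $Ay=Bh$. The required bounds are

$$\pm\big(U_{o(r)}-U_{o(r-1)}\big)\le\epsilon g_r\mp(k_r-k_{r-1})\cdot h .$$

These are difference constraints on a directed multigraph whose vertices are the roots, with two opposite arcs for each gap. Such a system is solvable if no simple directed cycle, loops included, has negative weight [15].

Take a simple cycle, and let $s_r=\pm1$ indicate the directions in which it uses its gaps. Its weight is

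$$\epsilon\sum g_r-k\cdot h,\qquad\text{where } k=\sum s_r(k_r-k_{r-1}).$$

The root times in (4) cancel around the cycle, so $k\cdot\theta=\sum s_rg_r$.

The cycle enters and leaves each tree of the forest at most once. Hence $k$ is a sum of differences $k_a-k_b$, one for each tree visited, with $a$ and $b$ in that tree. The norm of each difference is at most the number of edges of its tree. It follows that $|k|\le m$, and by (2),

$$|k\cdot h|\le|k|\,\|h\|\le\epsilon\,|k\cdot\theta|\le\epsilon\sum g_r .$$

The weight is therefore nonnegative. ∎

**Corollary 1** *If $\|h\|<\delta_{m+1}(\theta)/2$, the same histories with $m$ gaps have positive probability under $\theta$ and under $\theta+h$, and all of them are regular.*

**Proof:** We have $\delta_{m+1}(\theta+h)\ge\delta_{m+1}(\theta)-\|h\|>\|h\|$. By Lemma 1, only regular histories occur at either point. If $g\in\Delta_\sigma(\theta)$, Lemma 2 gives $g+y\in\Delta_\sigma(\theta+h)$. The same argument applies from $\theta+h$ to $\theta$. By (5), a regular history has positive probability exactly when $\pi_v(\sigma)>0$ and its polytope is nonempty. ∎

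## 3. Sensitivity Analysis

### 3.1. Parameters Far from Resonance

We use the following assumption on the system.

**Assumption 1** *There are $\gamma>0$ and a neighborhood $\mathcal U$ of $\theta$ such that $\sup_{\theta'\in\mathcal U}E_{\theta'}[e^{\gamma(M+T)}]<\infty$.*

Our condition on the parameter is

$$\delta_n(\theta)>0\ \text{ for all } n,\qquad\text{and}\qquad \frac1n\log\frac1{\delta_n(\theta)}\to0. \tag{D}$$

**Remark 1** Condition (D) always holds when $d=1$. If it fails, then there is a $b>0$ such that

$$|k\cdot\theta|\le e^{-b|k|}\quad\text{for infinitely many }k\in\mathbb Z^d. \tag{10}$$

(At an exact resonance, take multiples of one $k$.) Within a bounded set, each slab in (10) is covered by $O(e^{b|k|(d-1)})$ cubes of side $e^{-b|k|}$. Summing over $k$ shows that the exceptions to (D) have Hausdorff dimension at most $d-1$. In particular, they have measure zero.

Let $X_i(h)$ be the homogeneous term of degree $i$ in the Taylor series of (7) at $h=0$. Thus $X_0=L$ and $X_1(h)=\psi\cdot h$.

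**Proposition 2** *Under Assumption 1 and condition (D), the coefficients of each $X_i$ have finite moments of all orders. For every $J\ge0$,*

$$\ell(\theta+h)=\sum_{i=0}^JE_\theta[X_i(h)]+O(\|h\|^{J+1})\qquad(h\to0). \tag{11}$$

*In particular, $\ell$ is differentiable at $\theta$, and $\nabla_\theta\ell=E_\theta[\psi]$.*

**Proof:** Put

$$\rho_m=\frac{\delta_{m+1}(\theta)}{16m^2}.$$

We first need a bound that remains valid however small the individual gaps are.

**Lemma 3** *Let $\sigma$ be regular with $m$ gaps, let $g\in\Delta_\sigma(\theta)$, and suppose that $\rho_m>0$. Then $X$ extends holomorphically to $\{h\in\mathbb C^d:\|h\|<\rho_m\}$. On that set,*

$$|X(h)|\le H:=2e^{\bar q\|\theta\|/2}\,Km^\kappa(1+2T).$$

**Proof:** Let $\Pi=A^{\mathsf T}\Gamma^{-1}AD$, which is a projection onto the row space of $A$. For each set $I$ of columns such that $A_I$ is square and invertible, put

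$$\mu_I=\frac{(\det A_I)^2\prod_{r\in I}g_r}{\det\Gamma}.$$

By the Cauchy–Binet formula, $\sum_I\mu_I=1$. The same formula and Cramer's rule give the classical representation of weighted least squares as an average of basic solutions (see [3]):

$$\Pi z=\sum_I\mu_I\,(A_I^{-1}A)^{\mathsf T}z_I .$$

Total unimodularity puts the entries of $A_I^{-1}A$ in $\{0,\pm1\}$. Hence $\|\Pi z\|\le m\|z\|$.

Apply Lemma 2 to the real and imaginary parts of $h$. This gives $Bh=ADz$ with $\|z\|\le2\|h\|/\delta_m(\theta)$. Therefore $\varphi(h)=\Pi z$ has norm at most $1/(8m)$.

For $x$ in the row space, the equation $A(ge^x)=B(\theta+h)$ is equivalent to

$$x=\varphi(h)-\Pi(e^x-1-x). \tag{12}$$

On the complex ball $\|x\|\le1/(4m)$, the right side has norm at most $1/(8m)+1/(16m)$. Its Lipschitz constant is at most $m(e^{1/(4m)}-1)\le1/2$. The fixed point iteration started at 0 thus converges uniformly to a holomorphic solution $x(h)$ in this ball. For real $h$ the solution is real, so it is the $x$ of Proposition 1.

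We now bound the factors of (6). First, $|e^{\sum x_r}|\le e^{1/4}$. Second,

$$\frac{\det\Gamma(g')}{\det\Gamma(g)}=\sum_I\mu_I\,e^{\sum_{r\in I}x_r}$$

lies within $e^{1/4}-1<0.3$ of 1. Third, $x_r=0$ if no selected timer covers gap $r$, and $g_r\le\|\theta\|$ otherwise. Thus $|q\cdot(g'-g)|\le\bar q\|\theta\|/2$. Together these give $|W|\le2e^{\bar q\|\theta\|/2}$. Finally, (3) gives $|L(\sigma,g')|\le Km^\kappa(1+2T)$. ∎

We return to the proposition. By Lemma 1, the observed history is almost surely regular. Cauchy's estimates bound each coefficient of $X_i$ by $H\rho_M^{-i}$, and also give

$$|X_i(h)|\le H\,(\|h\|/\rho_M)^i. \tag{13}$$

Condition (D) implies $\rho_m^{-1}=e^{o(m)}$. The moment statement now follows from Assumption 1.

The same assumption gives

$$b_m:=\sup_{\theta'\in\mathcal U}E_{\theta'}[H;M=m]=O(e^{-\gamma m/2}).$$

For $\theta+h\in\mathcal U$, define

$$R_m=E_{\theta+h}[L;M=m]-\sum_{i=0}^JE_\theta[X_i(h);M=m].$$

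If $\|h\|\le\rho_m/2$, then Corollary 1 and Proposition 1 show that the first term equals $E_\theta[X(h);M=m]$. By (13),

$$|R_m|\le 2b_m(\|h\|/\rho_m)^{J+1}.$$

If $\|h\|>\rho_m/2$, we bound the $J+2$ terms separately, using $|L|\le H$ and (13). In both cases,

$$|R_m|\le(J+2)\,b_m\,(2\|h\|/\rho_m)^{J+1}.$$

Since $\sum_mb_m\rho_m^{-J-1}<\infty$, summation over $m$ proves (11). ∎

**Remark 2** Let $\ell_1/\ell_2$ be a steady-state ratio with $\ell_2(\theta)>0$. It inherits the expansions (11). Its gradient is estimated by

$$\frac{\bar\psi_1-(\bar L_1/\bar L_2)\,\bar\psi_2}{\bar L_2},$$

where bars denote averages over $N$ cycles. By the delta method, this estimator satisfies a central limit theorem at rate $N^{-1/2}$.

### 3.2. Parameters Close to Resonance

Condition (D) cannot be weakened.

**Proposition 3** *If $\theta$ violates (D), there is a system satisfying Assumption 1, with $L\in\{0,1\}$, for which $\ell$ is not differentiable at $\theta$.*

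**Proof:** We use a *race network* with parameter $\eta\in(0,1)$. When the system is idle, a job arrives at rate 1. It draws independent counts $\nu_1,\dots,\nu_d,\nu_1',\dots,\nu_d'$, each equal to $i\ge0$ with probability $\eta(1-\eta)^i$. Two servers then start together. The first performs $\nu_j$ tasks of length $\theta_j$ for each $j$, and the second performs $\nu'_j$ such tasks. The cycle ends when both have finished. Geometric counts have exponential moments, so Assumption 1 holds.

Choose $b$ as in (10). After relabelling the coordinates and changing signs, infinitely many vectors in (10) have $k_1\ge1$. Let $L$ indicate that $\nu_1'=0$ and that the first server finishes strictly after the second. Then

$$\ell(\theta)=P\big(\nu'_1=0,\ (\nu-\nu')\cdot\theta>0\big),$$

and the event on the right increases with $\theta_1$.

For one of our vectors $k$, put $t=2e^{-b|k|}$. We have $k\cdot(\theta-te_1)<0<k\cdot(\theta+te_1)$. Considering only the outcome in which $\nu$ and $\nu'$ are the positive and negative parts of $k$, we obtain

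$$\frac{\ell(\theta+te_1)-\ell(\theta-te_1)}{2t}\ \ge\ \frac{\eta^{2d}}4\,\big((1-\eta)e^{b}\big)^{|k|}.$$

If $\eta$ is small enough that $(1-\eta)e^b>1$, the right side tends to infinity as $|k|\to\infty$. ∎

Thus (D) holds *if and only if* every system satisfying Assumption 1, with every cost of the form (3), is differentiable at $\theta$. In that case, (9) works for all of them.

## 4. The "What-if" Problem: the Range of One Run

Suppose that $N$ cycles are simulated at $\theta$ and that we want $\ell(\theta+h)$. We call an estimator *observational* if it learns the cost only through the coefficients $\alpha(\sigma_i)$ and $c_r(\sigma_i)$ of the observed histories. It may know everything else about the system. Two such estimators are

$$\bar\ell_N(h)=\frac1N\sum_{i:\,M_i\le n}X^{(i)}(h),\qquad \hat\ell_N(h)=\frac1N\sum_{i:\,M_i\le n}\frac{E_{\theta+h}[L;\sigma_i]}{P_\theta(\sigma_i)},$$

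where $X^{(i)}$ is (7) for cycle $i$. By (5), each term of the second is a ratio of two integrals over polytopes, in which $\pi_v(\sigma_i)$ cancels.

**Proposition 4**

*(a) Under Assumption 1, there are constants $\epsilon_0,C>0$ with the following property. Let $N\ge2$ and $n=\lceil\gamma^{-1}\log N\rceil$, and suppose that $\delta_{n+1}(\theta)>0$. If $\|h\|\le\epsilon_0\delta_{n+1}(\theta)$, then $\hat\ell_N(h)$ estimates $\ell(\theta+h)$ with root mean square error at most $CN^{-1/2}$. The same holds for $\bar\ell_N(h)$ if, in addition, $\|h\|<\rho_n$.*

*(b) Let $d\ge2$, let $\delta_n(\theta)>0$ for all $n$, and consider the race network with $\eta=1/2$. For large $N$ and $n=\lfloor\log_{16}N\rfloor$, there are an $h$ with $\|h\|=2\delta_n(\theta)$ and two $\{0,1\}$-valued costs such that every observational estimator of $\ell(\theta+h)$ has root mean square error at least $\frac12\,4^{-d}N^{-1/4}$ for one of them.*

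**Proof:** (a) Take $\epsilon_0\le1/8$ small enough that $\theta+h\in\mathcal U$. By Corollary 1 and Proposition 1, both estimators have mean $E_{\theta+h}[L;M\le n]$. Their bias is therefore $O(e^{-\gamma n/2})=O(N^{-1/2})$. Lemma 3 bounds the second moment of a term of $\bar\ell_N$. It remains to do the same for $\hat\ell_N$.

Put $\tau=2\epsilon_0$ and $\theta^0=\theta-(1-\tau)h/\tau$. Then

$$\theta=(1-\tau)(\theta+h)+\tau\theta^0,\qquad\|\theta^0-\theta\|\le\delta_{n+1}(\theta)/2.$$

Let $\sigma$ have $m\le n$ gaps and positive probability under $\theta$. By Lemma 2, $\Delta_\sigma(\theta^0)$ contains a point $g^0$. We may assume $\|g^0\|\le2\|\theta\|$, because covered gaps are at most $\|\theta^0\|$ and uncovered gaps are unconstrained.

The map $g\mapsto(1-\tau)g+\tau g^0$ sends $\Delta_\sigma(\theta+h)$ into $\Delta_\sigma(\theta)$, with Jacobian at least $(1-\tau)^m$. Hence, by (5),

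$$P_\theta(\sigma)\ \ge\ (1-\tau)^m\,e^{-2\tau\bar q\|\theta\|m}\,P_{\theta+h}(\sigma)\ \ge\ e^{-\gamma m/2}P_{\theta+h}(\sigma),$$

provided that $\epsilon_0$ is small enough. By the Cauchy–Schwarz inequality, the second moment of a term of $\hat\ell_N$ is

$$\sum_{\sigma:\,m\le n}\frac{E_{\theta+h}[L;\sigma]^2}{P_\theta(\sigma)}\ \le\ E_{\theta+h}\big[L^2e^{\gamma M/2}\big].$$

This is bounded by Assumption 1.

(b) Let $k$ attain the minimum in (2), with its sign chosen so that $k\cdot\theta<0$. Put $h_j=2\delta_n(\theta)\,\mathrm{sgn}(k_j)$. Then $k\cdot(\theta+h)=-k\cdot\theta>0$. Since $\delta_n(\theta)\to0$ for $d\ge2$, the vector $\theta+h$ is positive for large $N$.

Let the first cost be zero. Let the second indicate that $\nu$ and $\nu'$ are the positive and negative parts of $k$ and that the first server finishes strictly last. Both costs vanish on every history that can occur at $\theta$, so an observational estimator has the same law for both. At $\theta+h$, their expectations differ by

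$$4^{-d}2^{-|k|}\ge4^{-d}N^{-1/4}.$$

The error for one of them is at least half of this. ∎

**Corollary 2** *Let $d\ge2$. For almost every $\theta$, the following statements hold.*

*(i) For every $\epsilon>0$ and every system satisfying Assumption 1, the rate $N^{-1/2}$ is attained throughout $\|h\|\le(\log N)^{-d-\epsilon}$.*

*(ii) There is a constant $C'$ such that, for infinitely many $N$, the lower bound of Proposition 4(b) holds at some $h$ with $\|h\|\le C'(\log N)^{-d}$.*

**Proof:** Within a bounded set, the slab $|k\cdot\theta|/|k|<|k|^{-d-\epsilon/2}$ has measure $O(|k|^{-d-\epsilon/2})$. These measures are summable over $k\in\mathbb Z^d\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\delta_n(\theta)\ge c\,n^{-d-\epsilon/2}$ for some $c>0$ and all $n$. Proposition 4(a) then gives (i) for large $N$.

By Dirichlet's theorem, infinitely many $k$ satisfy $|k\cdot\theta|=O(|k|^{1-d})$. Hence $\delta_n(\theta)=O(n^{-d})$ along a subsequence. Taking $N=16^n$ along it gives (ii). ∎

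## 5. An Illustration

**Example 3** Customers arrive at rate $v$ to an $M/D/1$ queue with service time $\theta_1$. They then proceed to a server with service time $\theta_2$ and one waiting place, and are lost if that place is occupied. A departure from the second station is processed before a simultaneous arrival there. Let $\ell$ now denote the steady-state loss probability, on the region $v\theta_1<1$, $\theta_1<\theta_2$.

**Proposition 5** *In this region, $\ell$ is discontinuous in $\theta_2$ at every point where $\theta_2/\theta_1$ is rational. At every point satisfying (D), it has expansions of all orders, and the gradient estimator of Remark 2 satisfies a central limit theorem at rate $N^{-1/2}$.*

**Proof:** Fix $\bar\theta$ larger than the values of $\theta_2$ under consideration. Cut the arrival stream into *blocks* at the idle periods of station 1 that exceed $2\bar\theta$. Station 2 is empty at the start of each block. The blocks are iid and do not depend on $\theta_2$.

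Each block contains a geometric number of $M/D/1$ busy periods. Their sizes have exponential tails, uniformly when $v\theta_1$ is bounded away from 1. A regenerative cycle lies within an initial idle period followed by one block. Hence Assumption 1 holds, and Proposition 2 and Remark 2 give the second statement.

For the first statement, $\ell$ is the expected number of losses in a block divided by the expected size of a block. The denominator does not depend on $\theta_2$.

Consider customers who reach station 2 at times $s_1<s_2<\cdots$, all others being discarded. They are all accepted exactly when none waits longer than $\theta_2$. By Lindley's recursion, this means that

$$s_j-s_i\ge(j-i-1)\theta_2\qquad\text{for all }i<j. \tag{14}$$

By induction on $j$, the station's actual $j$th acceptance occurs no later than the $j$th member of any set satisfying (14). The number accepted is therefore the largest size of such a set. Consequently, the number of losses in every block is nondecreasing in $\theta_2$.

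Now let $a>b\ge1$ be integers, and put $\theta_2^*=a\theta_1/b$. With positive probability, a block consists of a single busy period with $a+1$ customers. After a shift of time, they reach station 2 at $0,\theta_1,\dots,a\theta_1$.

If $\theta_2>\theta_2^*$, then (14) allows at most $b+1$ acceptances. At $\theta_2=\theta_2^*$, take

$$s_1=0,\qquad s_2=\theta_1,\qquad s_j=\theta_1\lceil(j-2)a/b\rceil\quad(3\le j\le b+2).$$

These are $b+2$ distinct arrival times. They satisfy $(j-2)\theta_2^*\le s_j\le(j-1)\theta_2^*$ for every $j$, and hence (14). Such a block therefore loses at least one more customer as soon as $\theta_2$ exceeds $\theta_2^*$. No block loses fewer, so $\ell$ jumps there. ∎

In this example, the pathwise derivative of the number of losses is zero wherever it exists. The gradient comes entirely from the score (8).

Several difficulties remain.

1. The estimator (9) gives the pointwise derivative, which does not account for the jumps. We make no claim that stochastic approximation driven by it converges to a minimizer of a discontinuous $\ell$.

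2. The moments of $\psi$ are finite under (D), but they may be large near a resonance of low order. We have not run numerical experiments.

3. The estimator $\hat\ell_N$ attains the sharp exponent in Corollary 2, but requires integration over polytopes. For the closed-form estimator $\bar\ell_N$, our radius is smaller by a factor of order $(\log N)^2$.

4. Preemptive deterministic services, and input distributions that are not of phase type, lie outside the model treated here.
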